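\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{A minimax allocation scheme for estimating the reliability of large series--parallel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax mean squared error for estimating the reliability of a series--parallel system from $T$ sequentially allocated component tests. It is asymptotic to the largest value of the classical variance bound as soon as the number of tests per component exceeds a fixed polynomial in $\log T$ and in the height of the system. The component reliabilities are unrestricted, the system may grow with $T$, and the estimator is unbiased. For arbitrary height, and for highly reliable systems, the risk is determined up to a factor $\log^3T$.
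\end{abstract}

\section{Introduction}

The reliability $R$ of a system is often estimated from tests on its $n$ components, and the precision depends on how a budget of $T$ tests is shared among them, see Berry \cite{berry} and \cite{coit}. If component $i$ has reliability $p_i$, then under every fixed allocation the variance of the plug-in estimate is at least
\[
Q(p)=\frac{S(p)^2}{T},\qquad S(p)=\sum_{i=1}^n\frac{\partial R}{\partial p_i}\sqrt{p_i(1-p_i)}.
\]
The best allocation depends on the unknown $p$, so it has to be learned. Rekab \cite{rekab} gave a first order optimal scheme for a series system. Benkamra, Terbeche and Tlemcani treated parallel--series systems, first with prescribed subsystem sample sizes \cite{matcom}, then by a hybrid two stage design \cite{btt} and in a Bayesian framework \cite{bayes}. Finite sample results for weighted sums of means are given in \cite{cm,zhao}. In that problem the derivatives of the target are known.

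The results in \cite{rekab,matcom,btt} fix the system and a point $p\in(0,1)^n$, and let $T\to\infty$. They do not say how many tests a large system needs. For example, take $\sqrt n$ subsystems in series, each with $\sqrt n$ components in parallel. The pilot samples of \cite{btt} do not fit in the budget until $T$ is of order $n^2$. With a smaller budget, many components will never be seen to fail. Together they may account for much of the variance, and they may also decide which other components are important. For this reason $Q(p)$ cannot be attained uniformly in $p$ (section \ref{sec:app}).

We show that its maximum can be attained, with a nearly linear budget. Consider any system built by series and parallel connections, and let $h$ be the height of its binary tree. Our main result is
\[
\inf_{\text{designs, estimators}}\ \sup_{p\in[0,1]^n}E\{\hat R-R(p)\}^2=(1+O(\varepsilon))\max_pQ(p)
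\]
whenever $T\ge Cn(h/\varepsilon)^{18}\log^3T$, with absolute constants. In the example above, this risk is asymptotic to $\sqrt n\log n/(2e^2T)$, while every fixed allocation has worst-case risk at least $n/(16T)$. A second result covers every height once $T\ge Cn\log^3T$, and every upper bound on the failure probability, at the price of a factor $\log^3T$. To our knowledge, the minimax risk was not known for systems whose size grows with the budget.

Definitions and preliminary inequalities are given in section \ref{sec:prelim}, and the lower bound in section \ref{sec:lower}. Section \ref{sec:design} contains the design and the two main theorems. They are applied to the example in section \ref{sec:app}, and the last section gives concluding remarks.

\section{Preliminary results}\label{sec:prelim}

A series--parallel system is a binary tree with root $o$ and height $h$. Its $n\ge2$ leaves are the components, and each internal node connects its two children in series or in parallel. A system with $d$ levels of connections of any width has $h\le d\lceil\log_2n\rceil$. Components are independent, and each test of component $i$ is a new Bernoulli observation with mean $p_i$.

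For $x\in[0,1]^n$, let $R_v(x)$ be the reliability of the subsystem at node $v$. Put $U_v=1-R_v$, $R=R_o$ and $U=U_o$. For a node $c$ with sibling $c'$, put $t_c=R_{c'}$ if their parent is series, and $t_c=U_{c'}$ if it is parallel. Write $a\le v$ if $a$ is $v$ or lies below it, and $[a,v)$ for the path from $a$ to $v$, without $v$. Define
\[
I_a^v=\prod_{c\in[a,v)}t_c,\qquad \sigma_i=\sqrt{x_i(1-x_i)},\qquad S_v=\sum_{i\le v}I_i^v\sigma_i,
\]
where $i$ always denotes a component. Then $I_i=I_i^o=\partial R/\partial x_i$ is the Birnbaum importance, that is, the probability that $i$ is pivotal. We write $I_a=I_a^o$ and $S=S_o$. The factors of $I_a^v$ depend on disjoint sets of components.

Let $\ell_v$ and $s_v$ be the largest sizes of a minimal path set and of a minimal cut set of $v$. Thus $\ell$ adds at a series node and takes the maximum at a parallel node. \emph{Duality} exchanges $x$ with $1-x$, series with parallel, $R$ with $U$, and $\ell$ with $s$.

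For $0<u\le1$, put
\[
\kappa_u=\max\{S(x):U(x)\le u\},\qquad \kappa=\kappa_1,
\]
and
\[
\cR_T(u)=\inf\ \sup_{p:\,U(p)\le u}E\{\hat R-R(p)\}^2 .
\]
The infimum is over all estimators and all sequential, possibly randomized, designs with at most $T$ tests. We assume $T\ge n$ and write $L=\log T$. The letter $C$ denotes absolute constants.

\subsection{The variance of a plug-in estimate}

Let $g$ be affine in each coordinate, and let the $Z_i$ be independent with means $p_i$ and variances $e_i$. Then $Eg(Z)=g(p)$, and Hoeffding's decomposition reads
\begin{equation}\label{var}
\Var g(Z)=\sum_{A\ne\emptyset}\{\partial_Ag(p)\}^2\prod_{i\in A}e_i .
\end{equation}
If every $e_i$ is multiplied by a factor at most $\delta\le1$, then (\ref{var}) is multiplied by at most $\delta$. For Bernoulli $Z_i$ and $g=R_v$, it equals $R_vU_v$. Hence
\begin{equation}\label{floor}
\Var R_v(Z)\le\delta R_vU_v\quad\text{if } e_i\le\delta\sigma_i^2\text{ for all } i.
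\end{equation}

\subsection{Three inequalities for subsystems}

\begin{lemma}\label{basic}
The following inequalities and their duals hold at every $x$.
\begin{enumerate}
\item[(a)] If $U(x)\le u$ and $\mathcal A$ is a family of disjoint subsystems, then
$\sum_{v\in\mathcal A}I_vR_v\sqrt{U_v\ell_v}\le\kappa_u$.
\item[(b)] Put $\tilde t_c=t_c$ under a series node and $\tilde t_c=(1+t_c)/2$ under a parallel node. Then
$\sum_{i\le v}x_i\prod_{c\in[i,v)}\tilde t_c\le R_v\ell_v$.
\item[(c)] A system with at most $N$ minimal path sets satisfies
$\sum_iI_i\sigma_i^2\le R\log(N/R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each $v\in\mathcal A$, choose a largest minimal path set. Give its components reliability $r=R_v^{1/\ell_v}$, and give the other components of $v$ reliability $0$. This changes neither $R$ nor any $R_v$ or $I_v$ with $v\in\mathcal A$. If $r>0$, the new value of $S_v$ is $R_v\ell_v\sqrt{(1-r)/r}$. This is at least $R_v\sqrt{U_v\ell_v}$, because $U_v\le\ell_v(1-r)$. Finally, $S\ge\sum_{v\in\mathcal A}I_vS_v$.

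(b) Use induction. At a series node the sum is at most $R_cR_{c'}(\ell_c+\ell_{c'})$. At a parallel node it is at most $\{R_c(1-R_{c'}/2)+R_{c'}(1-R_c/2)\}\ell_v=R_v\ell_v$.

(c) This is a version of the average sensitivity bound for depth two formulas, cf.\ \cite{boppana}. List the minimal path sets, and let $\pi_P$ be the probability that $P$ is the first one that works. A component that works and is pivotal belongs to every working path set. Also $\pi_P\le\exp\{-\sum_{i\in P}(1-x_i)\}$. Therefore
\[
\sum_iI_ix_i(1-x_i)\le\sum_P\pi_P\sum_{i\in P}(1-x_i)\le\sum_P\pi_P\log(1/\pi_P).
\]
Apply Jensen's inequality, with $\sum_P\pi_P=R$.
\end{proof}

Taking $\mathcal A=\{o\}$ and $U=u/2$ in (a) and its dual, and adding (b) to its dual, we get
\begin{equation}\label{kap}
\kappa_u\ge\sqrt{u\ell_o/8},\qquad \kappa_u\ge u\sqrt{s_o/8},\qquad \sum_iI_i\le R\ell_o+Us_o .
\end{equation}
Any component can be made to determine the system, by giving the others reliabilities $0$ or $1$. So $1/2\le\kappa\le n$.

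\section{Lower bound for the risk of any design}\label{sec:lower}

\begin{theorem}\label{th:lower}
If $0<\varepsilon\le1/2$ and $T\ge\varepsilon^{-6}L^2(n+\ell_o/u)$, then
\[
\cR_T(u)\ge(1-C\varepsilon)\,\kappa_u^2/T .
\]
\end{theorem}

\begin{proof}
Let $p$ attain $\kappa_u$, and evaluate $\sigma_i$ and $I_i$ at $p$. Put $\theta_0=1/(\varepsilon\sqrt T)$, $q=L/\varepsilon\ge2$ and $\mathcal J=\{i:\sigma_i\ge q\theta_0\}$. By (\ref{kap}),
\[
\sum_{i\notin\mathcal J}I_i\sigma_i\le q\theta_0(\ell_o+us_o)\le Cq\theta_0\kappa_u\sqrt{n+\ell_o/u}\le C\varepsilon\kappa_u .
\]
For $0\le\theta\le\theta_0$, define $p^\theta$ by adding $\theta\sigma_i$ to $p_i$ for each $i\in\mathcal J$. Since $\theta\sigma_i\le\sigma_i^2/q$, we have $p_i^\theta(1-p_i^\theta)\ge(1-1/q)\sigma_i^2$. Also $U(p^\theta)\le u$. Each test has Fisher information at most $(1-1/q)^{-1}$ about $\theta$. The score of a sequential design is a sum of martingale differences, so its information is at most $T/(1-1/q)$.

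Let $\Lambda_j$ be the likelihood ratio of $p_j$ to $p_j^\theta$ for one test. Under $p^\theta$ it has mean $1$ and variance at most $2\theta^2$, and $|\Lambda_j-1|\le2/q$. Taylor's formula gives $E\Lambda_j^q\le1+Cq^2\theta^2$. As $I_i$ is the probability of an event, H\"older's inequality yields
\[
I_i\le I_i(p^\theta)^{1-1/q}e^{Cqn\theta_0^2}\le I_i(p^\theta)^{1-1/q}e^{C\varepsilon}.
\]
Thus $I_i(p^\theta)\ge(1-C\varepsilon)I_i$ whenever $I_i\ge T^{-2}$. The other components contribute at most $1/T\le C\varepsilon\kappa_u$ to $S(p)$. It follows that $dR(p^\theta)/d\theta\ge(1-C\varepsilon)\kappa_u$ on $[0,\theta_0]$.

By the van Trees inequality \cite{gill}, the Bayes risk is at least the squared mean of this derivative, divided by the sum of the mean Fisher information and the information of the prior. Take the prior density proportional to $\sin^2(\pi\theta/\theta_0)$. Its information is $4\pi^2\varepsilon^2T$, and the result follows.
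\end{proof}

\section{The hybrid multistage design}\label{sec:design}

Fix $0<\tau\le1/20$, put $K=\lceil4L/\tau^4\rceil$, and assume
\begin{equation}\label{budget}
T\ge75\,nL^3/\tau^9 .
\end{equation}

\begin{description}
\item[Stage 1.] Test every component $K$ times, and let $z$ be the vector of sample means. Call a node \emph{high} if $U_v(z)\le\tau$, and \emph{low} if $R_v(z)\le\tau$. A \emph{cluster} is a maximal connected set of high nodes, or of low nodes. A component that is neither high nor low forms a cluster by itself.

For a high component $i$, let $F_i$ be the set of $c\in[i,o)$ such that $c$ and its sibling both belong to the cluster of $i$ and have a parallel parent. Define $F_i$ dually for low components, and put $F_i=\emptyset$ for the others. Set
\[
k_i=|F_i|,\qquad \rho_i=\prod_{c\in F_i}t_c,\qquad G_i=\prod_{c\in[i,o)\setminus F_i}t_c,
\]
so that $I_i=\rho_iG_i$. Choose weights $\beta_i\in(0,1]$ depending on $z$, as specified later, and put
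\[
w_i(x)=\beta_i2^{-k_i}G_i(x),\qquad W(x)=\sum_iw_i(x).
\]

\item[Stage 2.] Let $J=\lfloor\log_2(\tau T/2)\rfloor$, $N_j=2^j$ for $j<J$, and $N_J=(1-3\tau)T$. Start with $M_i^{(0)}=K^2$. For $j=0,\dots,J$, make $M_i^{(j)}$ new tests of each component $i$. With $y$ the vector of their means, and $0/0=0$, put
\[
M_i^{(j+1)}=\max\big\{M_i^{(j)},\ \lceil N_jw_i(y)/W(y)\rceil\big\}.
\]

\item[Stage 3.] Make $M_i^{(J+1)}$ new tests of each component $i$. The estimate $\hat R$ is the value of $R$ at their means.
\end{description}

The factors in $\rho_i$ are small probabilities that may never be observed, and the design replaces each of them by $1/2$. The other factors are learned during Stage 2.

Since the last sample is new, $\hat R$ is unbiased. By (\ref{budget}), the number of tests is at most
\[
(J+3)n(K^2+1)+3\cdot2^J+N_J\le T .
\]

Call $z$ \emph{accurate} if $|R_v(z)-R_v(p)|\le\tau^2$ for all $v$. Assemble the pilot outcomes into $K$ independent copies of $v$. Given $z$, the proportion of copies that work has mean $R_v(z)$. By Jensen's inequality, Hoeffding's exponential bound therefore applies to $R_v(z)$, and
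\begin{equation}\label{pilot}
P\{z\text{ is not accurate}\}\le4nT^{-8}.
\end{equation}
Put
\[
\cC=\{x:|R_v(x)-R_v(z)|\le2\tau^2\text{ for all }v\}.
\]
On $\cC$, a high node has $U_v\le2\tau$. Any other node has $U_v\ge\tau/2$, and its $U_v$ varies by a factor at most $1+8\tau$. The dual statements hold for low nodes. If $z$ is accurate, then $p\in\cC$.

\subsection{The variance of the design}

In this subsection we condition on an accurate $z$. Functions without an argument are evaluated at $p$. Define
\[
D(x)=\sum_i(6\tau)^{k_i}I_i(x)\sigma_i(x)^2/\beta_i .
\]
For an allocation with all $M_i\ge K^2$, let $Z_i=p_i+\sqrt{K/M_i}\,(B_i-p_i)$, where the $B_i$ are independent Bernoulli variables with means $p_i$. Then $Z_i\in[0,1]$ has variance $e_i=K\sigma_i^2/M_i\le\sigma_i^2/K$. Put
\[
\Psi(M)=K^{-1}\Var R(Z),\qquad m_i(M)=E\rho_i(Z)^2 .
\]
By (\ref{var}), both are nonincreasing in $M$, and $\Psi(M)$ bounds the variance of the plug-in estimate with sample sizes $M$. By (\ref{floor}),
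\begin{equation}\label{mi}
m_i(M)\le\prod_{c\in F_i}(t_c^2+t_c/K)\le(3\tau)^{k_i}\rho_i .
\end{equation}

\begin{lemma}\label{psi}
$\displaystyle\Psi(M)\le(1+\tau)\sum_i\frac{\sigma_i^2}{M_i}\,m_i(M)G_i^2+T^{-3}$.
\end{lemma}

\begin{proof}
Put $\eta=2/(K\tau)\le\tau^3/(2L)$. Let $Z'$ be obtained from $Z$ by freezing some coordinates at their means. We claim that
\begin{equation}\label{hyp}
EU_v(Z')^2\le U_v^{2-\eta}
\end{equation}
if $v$ is not high, and also if $v$ is high and all components of its cluster are frozen.

In the first case, (\ref{floor}) bounds the left side by $U_v^2(1+\eta R_v)\le U_v^{2-\eta}$. In the second case we use induction within the cluster. A frozen leaf is trivial, and at a parallel node the bounds multiply. At a series node both children are high, and
\[
\Var U_v(Z')\le\Var U_c(Z')+\Var U_{c'}(Z')\le\phi(U_c)+\phi(U_{c'}),
\]
where $\phi(t)=t^{2-\eta}-t^2$. Let $\lambda(t)=-\log(1-t)$. On $(0,1/10]$,
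\[
\frac{t\phi'(t)}{\phi(t)}\ge2-\eta-\frac1{\log(1/t)}>\frac1{1-t}\ge\frac{t\lambda'(t)}{\lambda(t)},
\]
so $\phi/\lambda$ increases there. Since $\lambda(U_v)=\lambda(U_c)+\lambda(U_{c'})$, we get $\phi(U_c)+\phi(U_{c'})\le\phi(U_v)$. This proves (\ref{hyp}).

Order the components by the depth of the top node of their cluster, deepest first. Let $Z^{(i)}$ be $Z$ with $i$ and all later components frozen. The terms of $R(Z)-R=\sum_i(Z_i-p_i)I_i(Z^{(i)})$ are orthogonal, so
\[
\Psi(M)=\sum_i\frac{\sigma_i^2}{M_i}\prod_{c\in[i,o)}E\,t_c(Z^{(i)})^2 .
\]
The factors with $c\in F_i$ have product at most $m_i(M)$. Consider any other $c$. By duality, assume that its parent is parallel, so that $t_c=U_{c'}$. If $c'$ is high, its cluster contains the parent. This is not the cluster of $i$, since $c\notin F_i$. Its top is therefore above the top of the cluster of $i$, and its components are frozen. Thus (\ref{hyp}) applies whether or not $c'$ is high, and these factors have product at most $G_i^{2-\eta}$.

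Finally, $G_i^{2-\eta}\le(1+\tau)G_i^2$ if $G_i\ge T^{-4}$, and $G_i^{2-\eta}\le T^{-4}$ otherwise.
\end{proof}

The next lemma shows that errors in the estimated importances cost only a small fraction of the current variance bound. This is why repeating the allocation corrects them.

\begin{lemma}\label{step}
Let $y$ be the means of a new sample of sizes $M$, and let $M_i'=\max\{M_i,\lceil Nw_i(y)/W(y)\rceil\}$. Then
\[
\Psi(M')\le(1+3\tau)\,W(y)\hat D/N+Y,
\]
where $\hat D,Y\ge0$, $E\hat D=D$ and $EY\le2\tau^3\Psi(M)+2T^{-3}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{psi} to $M'$. Use $m_i(M')\le m_i(M)$, the bound (\ref{mi}), and
\[
G_i^2\le(1+\tau)G_i(y)^2+(1+1/\tau)\{G_i(y)-G_i\}^2 .
\]
This gives the stated inequality with
\[
\hat D=\sum_i\frac{(6\tau)^{k_i}\sigma_i^2\rho_iG_i(y)}{\beta_i},\qquad
Y=T^{-3}+\frac2\tau\sum_i\frac{\sigma_i^2}{M_i}m_i(M)\{G_i(y)-G_i\}^2 .
\]
As $EG_i(y)=G_i$, we have $E\hat D=D$. By (\ref{var}), $\Var G_i(y)\le K^{-1}EG_i(Z)^2$. Moreover, $\rho_i(Z)$ and $G_i(Z)$ are independent, so
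\begin{align*}
\sum_i\frac{\sigma_i^2}{M_i}m_i(M)EG_i(Z)^2&=\frac1K\sum_ie_iEI_i(Z)^2\\
&=\frac1K\sum_A|A|(\partial_AR)^2\prod_{i\in A}e_i\le4L\Psi(M)+T^{-4}.
\end{align*}
For the sets with $|A|>4L$ we used $|A|K^{-|A|}\le T^{-4}$ and $\sum_{A\ne\emptyset}(\partial_AR)^2\prod_{i\in A}\sigma_i^2\le1$. The bound on $EY$ follows from $K\ge4L/\tau^4$.
\end{proof}

\begin{proposition}\label{prop:var}
Given an accurate $z$, the following hold.
\begin{enumerate}
\item[(i)] $\Var\hat R\le CWD/(\tau T)+C/(\tau T)^2$.
\item[(ii)] If $\Gamma\ge1/2$ and $W(x)+D(x)\le2\Gamma$ on $\cC$, then $\Var\hat R\le(1+C\tau)\Gamma^2/T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\psi_j=E\Psi(M^{(j)})$, so that $\Var\hat R\le\psi_{J+1}\le\psi_J$. Given the past, $W(y)>8W$ has probability at most $1/8$, by Markov's inequality. On this event use $\Psi(M')\le\Psi(M)$, and on its complement use Lemma \ref{step}. For $j<J$ we obtain
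\[
\psi_{j+1}\le10\,WD\,2^{-j}+\psi_j/4+2T^{-3}.
\]
Hence $\psi_J\le40\,WD\,2^{-J}+4^{-J}+3T^{-3}$, which proves (i).

For (ii), let $z'$ be an independent copy of the pilot. If $z'$ is accurate, then $z'\in\cC$ and $W(z')\le2\Gamma$. In any case $W(z')\le n$. So (\ref{pilot}) gives $EW(z')^2\le5\Gamma^2$. Since all $M_i\ge K^2$, (\ref{var}) gives $\Var W(y)\le5\Gamma^2/K$. By Chebyshev's inequality, $W(y)>W+\tau\Gamma$ has probability at most $2\tau^2$. Splitting on this event at $j=J$,
\[
\psi_{J+1}\le\frac{(1+3\tau)(W+\tau\Gamma)D}{(1-3\tau)T}+4\tau^2\psi_J+2T^{-3}.
\]
Now use $(W+\tau\Gamma)D\le(1+\tau/2)^2\Gamma^2$, the bound on $\psi_J$, and $\tau T\ge1$.
\end{proof}

\subsection{Choice of the weights and asymptotic optimality}

Functions are now evaluated at a point $x\in\cC$. If the cluster of a high component $i$ does not contain the root, let $v(i)$ be the parent of its top. This node is series and is not high.

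We need two estimates. Let $\mathcal H$ be any set of high components $i\le v$ with $F_i\subset[i,v)$. Since $x_i\ge1/2$, Lemma \ref{basic}(b) gives
\begin{equation}\label{cost}
\sum_{i\in\mathcal H}2^{-k_i}G_i\le2I_vR_v\ell_v .
\end{equation}
Next, let $a$ be high. Summing over the components $i\le a$ of its cluster,
\begin{equation}\label{clus}
\sum_i2^{-k_i}I_i\sigma_i^2\le I_aU_a .
\end{equation}
Indeed, $\sum_i2^{-|F_i\cap[i,a)|}I_i^a(1-x_i)\le U_a$ by induction. A series node gives at most $R_{c'}U_c+R_cU_{c'}\le U_a$. A parallel node gives at most $U_cU_{c'}$ if one child is high, and at most $\frac12U_cU_{c'}+\frac12U_cU_{c'}$ if both are.

The following lemma is the central step. A single choice of weights works for every point of $\cC$, although $\cC$ does not reveal where the rare failures lie.

\begin{lemma}\label{weights}
If $h\sqrt\tau\le1$, then for every $z$ there are weights such that
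\[
W(x)+D(x)\le2(1+Ch\sqrt\tau)\kappa\qquad\text{for all }x\in\cC .
\]
\end{lemma}

\begin{proof}
Call $i$ \emph{plain} if $k_i=0$.

\emph{Step 1: components that are not plain.} By duality it suffices to treat the high ones. Put $\beta_i=\tau/\sqrt{\ell_{v(i)}}$, or $\beta_i=\tau/\sqrt{\ell_o}$ in the cluster of the root. Note that $(6\tau)^{k_i}\le12\tau2^{-k_i}$. A high child $a$ of a series node $v$ has $I_aU_a\le3\tau I_vR_v$. By (\ref{cost}) and (\ref{clus}), the components with $v(i)=v$ contribute to $W+D$ at most
\[
C\tau I_vR_v\sqrt{\ell_v}\le C\sqrt\tau\,I_vR_v\sqrt{U_v\ell_v}.
\]
Nodes of equal depth are disjoint subsystems. So Lemma \ref{basic}(a) bounds the sum over $v$ by $Ch\sqrt\tau\kappa$. The cluster of the root contributes at most $C\tau\sqrt{\ell_o}\le C\tau\kappa$.

\emph{Step 2: passage to a prior.} The plain components contribute $\sum I_i(\beta_i+\sigma_i^2/\beta_i)$, which is convex in their weights. Write $\pi[g]=\int g\,d\pi$, and for a finite measure $\pi$ on $\cC$ put
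\[
\Phi_v(\pi)=\sum_{i\le v,\ i\text{ plain}}\sqrt{\pi[I_i^vx_i]\ \pi[I_i^v(1-x_i)]}.
\]
Jensen's inequality gives $\pi[I_i]\,\pi[I_i\sigma_i^2]\le\pi[I_ix_i]\,\pi[I_i(1-x_i)]$. Apply the minimax theorem \cite{sion} to weights in $[\tau/n,1]$ and probability measures $\pi$ on $\cC$. It yields weights for which the plain components contribute at most $2\sup_\pi\Phi_o(\pi)+\tau$, throughout $\cC$. It remains to show that $\Phi_o(\pi)\le\gamma^h\kappa$, where $\gamma=1+10\tau$.

\emph{Step 3: an envelope.} For $r,f\ge0$, let $H_v(r,f)$ be the supremum of $\nu[S_v]$ over finite measures $\nu$ on the whole cube with $\nu[R_v]\le r$ and $\nu[U_v]\le f$. This function is nondecreasing, concave and homogeneous of degree one. Also $H_o(r,f)\le(r+f)\kappa$.

We can make both constraints equalities by adding mass at the points $(0,\dots,0)$ and $(1,\dots,1)$. At a series node, $S_v=R_{c'}S_c+R_cS_{c'}$. Taking product measures, we get
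\begin{equation}\label{prod}
r'H_c(r,f)+rH_{c'}(r',f')\le H_v\big(rr',\ (r+f)(r'+f')-rr'\big).
\end{equation}
The dual inequality holds at a parallel node.

Call a high or low node $v$ \emph{bare} if its cluster has no plain component $i\le v$. Let $h_v$ be the height of $v$. We prove by induction that, for every finite $\pi$ on $\cC$,
\begin{align}
\Phi_v(\pi)&\le\gamma^{h_v}H_v(\pi[R_v],\pi[U_v])&&\text{for all }v,\label{A}\\
\Phi_v(\pi)&\le\gamma^{h_v}\pi[H_v(R_v,U_v)]&&\text{for bare }v.\label{B}
\end{align}
At the root, (\ref{A}) is the required bound. By concavity, (\ref{B}) implies (\ref{A}). At a leaf, a point mass gives $H_v(r,f)\ge\sqrt{rf}$, and a bare leaf has $\Phi_v=0$. At an internal node,
\[
\Phi_v(\pi)=\Phi_c(t_c\pi)+\Phi_{c'}(t_{c'}\pi).
\]

\emph{Step 4: bare nodes.} By duality, let $v$ be low. Its low children are bare. If $v$ is parallel, both children are low, and (\ref{B}) follows from the dual of (\ref{prod}). If $v$ is series, each child $c$ satisfies, for every finite $\pi'$ on $\cC$,
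\[
\Phi_c(\pi')\le\gamma^{h_c}(1+8\tau)\,\pi'[H_c(R_c,U_c+4\tau^2)].
\]
For a low child this follows from (\ref{B}). For any other child it follows from (\ref{A}), because on $\cC$ the value $R_c$ varies by a factor at most $1+8\tau$, and $U_c$ varies by at most $4\tau^2$. Now apply (\ref{prod}) at each point of $\cC$, with $r+f=r'+f'=1+4\tau^2$. Since $U_v\ge9/10$, the second argument of $H_v$ is at most $U_v+9\tau^2\le(1+\tau)U_v$. This proves (\ref{B}), as $(1+8\tau)(1+\tau)\le\gamma$.

\emph{Step 5: other nodes.} By duality, let $v$ be series. If both children were low, $v$ would be bare. So we may assume that $c'$ is not low. Put
\[
r=\pi[R_cR_{c'}],\qquad f=\pi[U_cR_{c'}],\qquad f'=\pi[R_cU_{c'}].
\]
If $r=0$, then $\Phi_v(\pi)=0$, because $I_i^vx_i\le R_v$. Otherwise (\ref{A}) for the children, and (\ref{prod}) with $r'=r$, give
\[
\Phi_v(\pi)\le\gamma^{h_v-1}H_v(r,\ f+f'+ff'/r).
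\]
Let $\omega=\max_\cC U_{c'}/R_{c'}$. Then $f'\le\omega r$, and on $\cC$
\[
\omega R_{c'}\le(1+8\tau)(U_{c'}+4\tau^2)\le U_{c'}+9\tau .
\]
Hence $ff'/r\le\omega f\le\pi[U_cU_{c'}]+9\tau\pi[U_v]$. Thus $f+f'+ff'/r\le\gamma\,\pi[U_v]$, and (\ref{A}) follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $0<\varepsilon\le1/2$ and $T\ge Cn(h/\varepsilon)^{18}\log^3T$. Run the design with $\tau=(\varepsilon/5h)^2$ and the weights of Lemma \ref{weights}. It uses at most $T$ tests, $\hat R$ is unbiased, and
\[
(1-C\varepsilon)\frac{\kappa^2}T\le\cR_T(1)\le\sup_{p\in[0,1]^n}\Var\hat R\le(1+C\varepsilon)\frac{\kappa^2}T .
\]
\end{theorem}

\begin{proof}
Condition (\ref{budget}) holds. The upper bound follows from Lemma \ref{weights}, Proposition \ref{prop:var}(ii) and (\ref{pilot}). The lower bound is Theorem \ref{th:lower}, since $\ell_o\le n$.
\end{proof}

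\subsection{Arbitrary height and highly reliable systems}

Explicit weights remove the dependence on $h$, and make use of a known bound $u$ on the failure probability. Take $\tau=1/20$. For a high component put $\beta_i=\ell_{v(i)}^{-1/2}$, or $\beta_i=\sqrt{u/\ell_o}$ in the cluster of the root. For a low component define $v(i)$ dually and put $\beta_i=s_{v(i)}^{-1/2}$, or $\beta_i=s_o^{-1/2}$ in the cluster of the root. For the other components put $\beta_i=1$.

\begin{theorem}\label{th:any}
For every series--parallel system, if $T\ge Cn\log^3T$ and $U(p)\le u$, this design satisfies
\[
\Var\hat R\le C\Big(\frac{\kappa_u^2\log^3T}T+\frac1{T^2}\Big).
\]
If also $T\ge C(\ell_o/u)\log^2T$, then
\[
\frac{\kappa_u^2}{2T}\le\cR_T(u)\le C\,\frac{\kappa_u^2\log^3T}T .
\]
\end{theorem}

\begin{proof}
Let $z$ be accurate, and evaluate all functions at $p$. Note that $(6\tau)^{k_i}\le2^{-k_i}$. Components that are neither high nor low have $\sigma_i$ bounded below, so they contribute at most $CS\le C\kappa_u$ to $W+D$. The cluster of the root also contributes at most $C\kappa_u$, by (\ref{cost}), (\ref{clus}), their duals and (\ref{kap}). Here we use that $u\ge9/10$ if the root is low.

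Divide the remaining high components into at most $\log_2n$ classes, according to $2^j\le\ell_{v(i)}<2^{j+1}$. We have $j\ge1$, since $v(i)$ is series. Fix a class, and let $\mathcal A$ be the set of maximal nodes among its $v(i)$. They are disjoint and not high, so Lemma \ref{basic}(a) gives
\begin{equation}\label{class}
2^{j/2}\sum_{v\in\mathcal A}I_vR_v\le C\kappa_u .
\end{equation}
By (\ref{cost}), the class contributes at most $C\kappa_u$ to $W$.

For $v\in\mathcal A$, let $\mathcal B$ be the set of maximal nodes $a\le v$ with $\ell_a<2^j$, and view $v$ as a system with components $\mathcal B$. Each of its series nodes has a child in $\mathcal B$, because $\ell_v<2^{j+1}$. By induction, this system has at most $|\mathcal B|\le n$ minimal path sets.

Every $i\le v$ in the class satisfies $i\le a$ for some $a\in\mathcal B$. This $a$ is strictly below $v(i)$, so it belongs to the cluster of $i$ and has $R_a\ge1/2$. By (\ref{clus}) and Lemma \ref{basic}(c), the sum over these $i$ satisfies
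\[
\sum_i2^{-k_i}I_i\sigma_i^2\le2I_v\sum_{a\in\mathcal B}I_a^vR_aU_a\le2I_vR_v\log\frac n{R_v}\le CL\,I_v(R_v+T^{-5}).
\]
By (\ref{class}), the class contributes at most $CL(\kappa_u+T^{-3})$ to $D$.

Summing over the classes and their duals gives $W\le CL\kappa_u$ and $D\le CL^2(\kappa_u+T^{-3})$. The first assertion follows from Proposition \ref{prop:var}(i) and (\ref{pilot}). For the second, (\ref{kap}) gives $T^{-1}\le8\kappa_u^2$, and we apply Theorem \ref{th:lower} with a small constant $\varepsilon$.
\end{proof}

\section{Application to parallel--series systems}\label{sec:app}

We first explain why the results concern the maximum of $Q$. Consider a series system with $p=(1,\dots,1)$. Any design tests some component at most $T/n$ times on average. Give that component failure probability $q=n/(10T)$. The law of the data changes by at most $1/10$ in total variation, so the mean squared error is at least $q^2/5$ at one of the two points. At both points $Q\le q/T$. Thus every design exceeds $Q$ somewhere by a factor at least $n/50$.

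We now return to the example of the introduction. It shows both the gain from sequential allocation and the need for a budget of order $n$.

\begin{proposition}
Consider $k$ subsystems in series, each with $k$ components in parallel, so that $n=k^2$.
\begin{enumerate}
\item[(i)] As $n\to\infty$, uniformly in $T\ge n\log^{22}n$,
\[
\cR_T(1)\sim\frac{\sqrt n\,\log n}{2e^2\,T}.
\]
\item[(ii)] For $T\ge n$, every fixed allocation has worst-case risk at least $n/(16T)$, whatever the estimator.
\item[(iii)] If $T\le n/16$, then $\cR_T(1)\ge1/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $h\le2\lceil\log_2k\rceil$. By Theorem \ref{th:main}, it suffices to prove that $\kappa\sim e^{-1}\sqrt{k\log k}$. By continuity we may take $x$ in the open cube.

Let $U_j$ be the failure probability of subsystem $j$, and put $P_j=U_j\prod_{l\ne j}(1-U_l)$, so that $\sum_jP_j\le1$. Write $1-x_{ij}=e^{-a_{ij}}$. Then
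\[
S=\sum_jP_j\sum_i\sqrt{e^{a_{ij}}-1},\qquad\sum_ia_{ij}=\log(1/U_j).
\]
The choice $a_{ij}=(\log k)/k$ gives $S\ge(1-1/k)^{k-1}\sqrt{k\log k}$. In the other direction, $\sqrt{e^a-1}\le\sqrt a+e^{a/2}-1$ gives
\[
S\le\sqrt k\sum_jP_j\sqrt{\log(1/U_j)}+\sum_jP_jU_j^{-1/2}.
\]
The last sum is at most $\sum_j\sqrt{P_j}\le\sqrt k$. In the first sum, the indices with $U_j\ge1/\log k$ contribute at most $\sqrt{\log\log k}$, and those with $U_j\le1/(k\log k)$ contribute $o(1)$. For the remaining indices, $\log(1/U_j)\le(1+o(1))\log k$. If $\lambda$ is the sum of their $U_j$, the sum of their $P_j$ is at most $(1+o(1))\lambda e^{-\lambda}\le(1+o(1))/e$.

(ii) Some component receives $M\le T/n$ tests. Make it determine the system. The minimax risk for a binomial proportion is $1/\{4(1+\sqrt M)^2\}$, see \cite{hl}, and this is at least $n/(16T)$.

(iii) This is a standard hiding argument from query complexity, cf.\ \cite{sw}. In each subsystem, give one uniformly chosen component reliability $1$ and the others reliability $0$, so that $R=1$. Let $T_j$ be the number of tests in subsystem $j$. Its working component is among the first $\lfloor k/4\rfloor$ distinct components tested there with probability at most $1/4$. It is therefore found with probability at most $1/4+4ET_j/k$.

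Now remove the working component from a uniformly chosen subsystem, so that $R=0$. The law of the data changes by at most $1/4+4T/n\le1/2$ in total variation. The average of the two risks is thus at least $1/8$.
\end{proof}

\section{Conclusion}

The minimax risk of a large series--parallel system has been obtained through three steps:
\begin{itemize}
\item a variance bound that controls all interactions between components, including those with no observed failure;
\item a repeated allocation whose errors contract from one batch to the next;
\item a comparison of every prior compatible with the pilot sample with independent priors on the subsystems, which keeps the constant $\kappa$.
\end{itemize}
The constants and the exponents in the budget conditions have not been optimized, and they are too large for direct practical use. The weights of Theorem \ref{th:any} are explicit. Those of Theorem \ref{th:main} solve a convex minimax problem, whose computational cost we have not studied. It remains open whether the height can be removed from Theorem \ref{th:main}, and whether a nearly linear budget suffices for every coherent system.

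\begin{thebibliography}{99}
\bibitem{matcom} Z. Benkamra, M. Terbeche and M. Tlemcani, Two stage design for estimating the reliability of series/parallel systems, Math. Comput. Simul. 81 (2011), 2062--2072.
\bibitem{btt} Z. Benkamra, M. Terbeche and M. Tlemcani, An allocation scheme for estimating the reliability of a parallel-series system, Adv. Decis. Sci. (2012), 289035; arXiv:1202.5334.
\bibitem{bayes} Z. Benkamra, M. Terbeche and M. Tlemcani, Bayesian sequential estimation of the reliability of a parallel-series system, arXiv:1204.0549.
\bibitem{berry} D. A. Berry, Optimal sampling schemes for estimating system reliability by testing components I: fixed sample sizes, J. Amer. Statist. Assoc. 69 (1974), 485--491.
\bibitem{boppana} R. B. Boppana, The average sensitivity of bounded-depth circuits, Inform. Process. Lett. 63 (1997), 257--261.
\bibitem{cm} A. Carpentier and R. Munos, Finite-time analysis of stratified sampling for Monte Carlo, Advances in Neural Information Processing Systems 24 (2011).
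\bibitem{gill} R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995), 59--79.
\bibitem{hl} J. L. Hodges and E. L. Lehmann, Some problems in minimax point estimation, Ann. Math. Statist. 21 (1950), 182--197.
\bibitem{coit} J. E. Ramirez-Marquez, D. W. Coit and T. Jin, Test plan allocation to minimize system reliability estimation variability, Int. J. Reliab. Qual. Saf. Eng. 11 (2004).
\bibitem{rekab} K. Rekab, A sampling scheme for estimating the reliability of a series system, IEEE Trans. Reliab. 42 (1993), 287--291.
\bibitem{sw} M. Saks and A. Wigderson, Probabilistic Boolean decision trees and the complexity of evaluating game trees, Proc. 27th FOCS (1986), 29--38.
\bibitem{sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.
\bibitem{zhao} J. Zhao, Adaptive Neyman allocation, arXiv:2309.08808.
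\end{thebibliography}

\end{document}
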